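# Validity of Conformal Meta-learners for Individual Treatment Effects: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Alaa, Ahmad and van der Laan, which guarantees that conformal intervals calibrated on pseudo-outcomes cover individual treatment effects (ITEs), up to an exponentially small slack, at all levels beyond a distribution-dependent threshold. We give a short, self-contained proof based on one inequality: the rank of the oracle score is at most the maximum of a uniform rank and a binomial count. This inequality treats first-order dominance, convex dominance, tied scores and infinite intervals together. Positivity of the threshold follows by inspecting a single point of the two score distributions. The same argument also identifies the exact worst-case coverage under the hypotheses of the theorem.

## 1 Introduction

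Deciding whether to treat an individual calls for a range of plausible effects as well as a point estimate. Conformal prediction (CP) [2] supplies such ranges when the target is observed on a calibration sample, but an ITE is never observed. The *conformal meta-learners* of Alaa, Ahmad and van der Laan [1] therefore calibrate on an observable proxy, called a pseudo-outcome. Theorem 1 of [1] shows that the resulting intervals cover the ITE when the pseudo-outcome scores suitably dominate the unobserved "oracle" scores. Throughout, we refer to the corrected version of [1], which includes its errata.

***Why should an interval calibrated on one quantity cover another?*** A proof has to answer two questions.

**(1) How does coverage pass between the two score distributions?** In [1], the CP guarantee is first established for an auxiliary pseudo-outcome score at the test point. It is then transferred to the oracle score, with one argument for each type of dominance.

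**(2) Why is the range of valid levels non-empty?** The two distribution functions may cross, and some probability must remain beyond the last crossing. In [1], one contradiction argument produces the last crossing. A second, based on the behavior just to its left, shows that probability remains.

**Contributions.** For **(1)**, we generate all scores from uniform variables and count the calibration scores that fall below the oracle score. No coverage guarantee has to be transferred, and no cases have to be separated. For **(2)**, we take the last point of a longest sign alternation, which settles both claims at once. The coverage theorem is due to [1]. Our contributions are the proof and the sharp bound that comes out of it (Proposition 3). We also give a brief proof of the companion Theorem 2 of [1]. Appendix B credits the classical ideas that we use.

## 2 Conformal Meta-learners for ITEs

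### 2.1 Problem setup

Let $(X_i,W_i,Y_i(0),Y_i(1))$, $i=1,\dots,n+1$, be i.i.d. units, each consisting of covariates, a binary treatment and two potential outcomes. For the first $n$ units we observe $(X,W,Y)$, where $Y=Y(W)$. The target is the ITE $\Delta=Y(1)-Y(0)$ of the last unit. As in [1], $W$ is independent of $(Y(0),Y(1))$ given $X$, and the propensity $\pi(x)=\mathbb P(W=1\mid X=x)\in(0,1)$ is known.

The sample is split into three parts. The part $\mathcal D_\varphi$ yields outcome models $\hat\mu_0,\hat\mu_1$, the part $\mathcal D_t$ yields an effect estimate $\hat\tau$, and the part $\mathcal D_c$, of size $n_c$, is kept for calibration. A pseudo-outcome $\tilde Y_\varphi$ is a function of $(X,W,Y)$ determined by $(\pi,\hat\mu_0,\hat\mu_1)$. Table 1 lists the choices studied in [1].

| Meta-learner | Pseudo-outcome $\tilde Y_\varphi$ |
|---|---|
| Doubly robust (DR) [3] | $\frac{W}{\pi}(Y-\hat\mu_1)-\frac{1-W}{1-\pi}(Y-\hat\mu_0)+\hat\mu_1-\hat\mu_0$ |
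| Inverse propensity weighted (IPW) [4] | DR with $\hat\mu_0=\hat\mu_1=0$ |
| X-learner [5] | $W(Y-\hat\mu_0)+(1-W)(\hat\mu_1-Y)$ |

*Table 1: Three pseudo-outcomes. All functions are evaluated at $X$.*

### 2.2 Pseudo-intervals and the oracle rank

**From now on, all probabilities are conditional on $\mathcal D_\varphi\cup\mathcal D_t$.** Fix a real-valued conformity score $V(x,y)$ built from these data, for example $|\hat\tau(x)-y|$. Let $F$ be the distribution function of $V_\varphi=V(X,\tilde Y_\varphi)$, and let $G$ be that of the oracle score $V^*=V(X_{n+1},\Delta_{n+1})$. The calibration scores $V_1,\dots,V_{n_c}$ are i.i.d. with law $F$ and are independent of $V^*$.

For $\alpha\in(0,1)$, put
$$r=n_c+1,\qquad k=\lceil r(1-\alpha)\rceil,$$
and let $Q$ be the $k$-th smallest of $V_1,\dots,V_{n_c},+\infty$. The *pseudo-interval* is $\hat C_\varphi(x)=\{y:V(x,y)\le Q\}$. For the absolute residual, this is $[\hat\tau(x)-Q,\hat\tau(x)+Q]$.

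We have $V^*>Q$ exactly when at least $k$ calibration scores are strictly below $V^*$. Hence
$$\Delta_{n+1}\in\hat C_\varphi(X_{n+1})\iff K\le k,\qquad\text{where } K=1+\#\{1\le i\le n_c:V_i<V^*\}.\tag{1}$$
We call $K$ the *oracle rank*. The equivalence (1) allows ties and $Q=+\infty$.

## 3 Validity of Conformal Meta-learners: A Counting Argument

How large can the oracle rank be? The answer depends on where $F$ exceeds $G$.

**Definition 1 (Dominance).** We write $V_\varphi\succeq_{(1)}V^*$ if $F\le G$ everywhere. We write $V_\varphi\succeq_{mcx}V^*$ if $\mathbb E\,u(V_\varphi)\ge\mathbb E\,u(V^*)$ for every non-decreasing convex $u$ for which the expectations are defined.

**Definition 2 (Crossings).** An *alternation* is a sequence $t_1<\dots<t_\ell$, $\ell\ge1$, along which $F-G$ is nonzero and alternates in sign. We say that $F-G$ *changes sign finitely many times* if alternations have bounded length. The *last crossing point* and the *threshold* are
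$$v^*=\sup\{v:F(v)>G(v)\},\qquad \alpha^*=1-F(v^*),\tag{2}$$
with $\sup\emptyset=-\infty$, $F(-\infty)=0$ and $F(+\infty)=1$.

Equivalently, $v^*=\inf\{v:F\le G\text{ on }[v,\infty)\}$, so these are the same $v^*$ and $\alpha^*$ as in [1].

**Theorem 1.** *For every $\alpha\in(0,\alpha^*)$,*
$$\mathbb P\big(\Delta_{n+1}\in\hat C_\varphi(X_{n+1})\big)\ \ge\ 1-\alpha-\exp\!\big(-2(n_c+1)(\alpha^*-\alpha)^2\big).\tag{3}$$
*Moreover:*

*(i) If $V_\varphi\succeq_{(1)}V^*$, then $\alpha^*=1$ and the exponential term can be deleted.*

*(ii) If $V_\varphi\succeq_{mcx}V^*$, $V_\varphi$ has finite mean, and $F-G$ changes sign finitely many times, then $\alpha^*>0$.*

This contains Theorem 1 of [1], where the exponent has $n_c$ in place of $n_c+1$. The finite mean is assumed in [1] as well, through its Lemma A4, and the statement is false without it (Appendix A.2).

The proofs appear in Appendix A. The bound (3) comes from a coupling under which
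$$K\le\max\{R,N\},\qquad R\sim\mathrm{Uniform}\{1,\dots,r\},\qquad N\sim\mathrm{Binomial}(r,1-\alpha^*).\tag{4}$$
The uniform rank accounts for $\alpha$, and the binomial count accounts for the slack. Table 2 shows what this removes from the original argument.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Coverage | CP guarantee for an auxiliary score, then separate transfers for (i) and (ii) | The inequality (4) |
| Tied scores | Written for distinct scores | No extra step |
| $Q=+\infty$ | Separate case | No extra step |
| $\alpha^*>0$ | Two contradiction arguments, one near $+\infty$ and one just left of $v^*$ | The sign of $F-G$ at one point |

*Table 2: The two proofs of Theorem 1. Both use uniformity of ranks, a binomial tail bound and the test function $(v-t)_+$.*

The next result says which meta-learners satisfy convex dominance. It contains Theorem 2 of [1] and is not used to prove Theorem 1.

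**Theorem 2.** *Let $V(x,y)=|\hat\tau(x)-y|$.*

*(i) For the X-learner, every pair of distributions on $[0,\infty)$ occurs as $(F,G)$ for some data distribution and some estimates. In particular, no dominance relation holds in general.*

*(ii) For the IPW- and DR-learners, $V_\varphi\succeq_{mcx}V^*$ for all data distributions and all estimates.*

Finally, (4) loses nothing in the worst case.

**Proposition 3.** *For every $\alpha\in(0,1)$,*
$$\mathbb P\big(\Delta_{n+1}\in\hat C_\varphi(X_{n+1})\big)\ \ge\ \frac kr\;\mathbb P\big(\mathrm{Binomial}(r,1-\alpha^*)\le k\big).\tag{5}$$
*For fixed $n_c$, $\alpha$ and $\alpha^*\in(0,1)$, the right side is the infimum of the coverage over all pairs $(F,G)$ that have threshold $\alpha^*$ and satisfy the hypotheses of Theorem 1(ii).*

The binomial tail is therefore intrinsic to the theorem. When $r(1-\alpha)$ is an integer, this infimum is strictly below $1-\alpha$, so the slack cannot be deleted in case (ii).

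**Key limitations.** The threshold $\alpha^*$ still depends on the unobserved distribution $G$. It can be arbitrarily small (see [1, Appendix A.5] and [6]), so these results do not certify a prescribed level such as $\alpha=0.1$ for every data distribution.

## 4 Conclusions

The coverage guarantee for conformal meta-learners reduces to counting uniform variables below the larger of two cutoffs. The count requires no stochastic ordering. Dominance serves only to show that the fixed cutoff $1-\alpha^*$ is zero in case (i) and less than one in case (ii).

## Appendix A: Technical Proofs

### A.1. Two standard facts

**Quantiles.** For a distribution function $H$ and $u\in(0,1)$, let $H^{-1}(u)=\min\{v:H(v)\ge u\}$. Then
$$H^{-1}(u)\le v\iff u\le H(v).\tag{A.1}$$
In particular, $H^{-1}(U)$ has law $H$ when $U$ is uniform on $(0,1)$.

**Hoeffding's bound [7].** For $0\le p<q<1$,
$$\mathbb P\big(\mathrm{Binomial}(r,p)\ge rq\big)\le e^{-2r(q-p)^2}.\tag{A.2}$$
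This bound is also used in [1]. For completeness, we recall the usual change-of-measure proof. The case $p=0$ is trivial. Otherwise let $b_j(s)=\binom rj s^j(1-s)^{r-j}$. For $j\ge rq$ and $p\le s\le q$,
$$(\log b_j)'(s)=\frac{j-rs}{s(1-s)}\ge4r(q-s).$$
Integrating gives $b_j(p)\le e^{-2r(q-p)^2}b_j(q)$, and summing over $j\ge rq$ gives (A.2).

### A.2. Proof of Theorem 1

Put $p=F(v^*)=1-\alpha^*$. If $F(v)>G(v)$, then $v\le v^*$. Hence $F\le\max\{G,p\}$ everywhere.

**Coverage.** The law of $K$ depends only on $F$, $G$ and $n_c$. We may therefore take $V^*=G^{-1}(U_0)$ and $V_i=F^{-1}(U_i)$, where $U_0,\dots,U_{n_c}$ are independent and uniform on $(0,1)$. If $V_i<V^*$, then (A.1) gives $G(V_i)<U_0$, and so
$$U_i\le F(V_i)\le\max\{G(V_i),p\}\le\max\{U_0,p\}.$$
The index $i=0$ also satisfies $U_i\le\max\{U_0,p\}$. Counting indices in $\{0,\dots,n_c\}$ yields
$$K\le\max\{R,N\},\qquad R=\#\{i:U_i\le U_0\},\qquad N=\#\{i:U_i\le p\}.$$
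By symmetry, $R$ is uniform on $\{1,\dots,r\}$, and $N$ is $\mathrm{Binomial}(r,p)$. Since $k\ge r(1-\alpha)$, applying (A.2) with $q=1-\alpha$ gives
$$\mathbb P(K>k)\le\mathbb P(R>k)+\mathbb P(N>k)\le\alpha+e^{-2r(\alpha^*-\alpha)^2}.$$
By (1), this is (3). Under (i) we have $v^*=-\infty$, so $p=0$, $N=0$, and the second term vanishes.

**Positivity under (ii).** If $F=G$, then $\alpha^*=1$. Otherwise, let $t$ be the last point of a longest alternation. To the right of $t$, the function $F-G$ never takes the sign opposite to its sign at $t$, since that would extend the alternation. By right-continuity, it is nonzero on some interval $[t,t+\eta)$. Thus the nonzero number $G(t)-F(t)$ has the same sign as
$$\int_t^\infty\big(G(v)-F(v)\big)\,dv=\mathbb E(V_\varphi-t)_+-\mathbb E(V^*-t)_+\ \ge\ 0.$$
So $F(t)<G(t)$, and $F\le G$ on $[t,\infty)$. It follows that $v^*\le t$ and $p\le F(t)<G(t)\le1$. ∎

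**Remark (the finite mean).** The bound (3) uses no moment condition. If $\mathbb E(V_\varphi)_+=\infty$, then $F<1$ everywhere, so $\alpha^*>0$ still holds whenever $v^*<\infty$.

However, $v^*$ can then be infinite. Take $F(v)=1-1/v$ for $v\ge1$, and let $V^*$ have the law of $2V_\varphi$. Every non-constant, non-decreasing convex function has infinite expectation under both laws, and $F-G$ never changes sign. Yet $Q\to1/\alpha$ in probability as $n_c\to\infty$, so the coverage tends to $1-2\alpha$ for every $\alpha<1/2$. No positive threshold works in this example.

### A.3. Proof of Theorem 2

**(i)** Given $F$ and $G$ on $[0,\infty)$, let $X$ be uniform on $(0,1)$, and set
$$\pi=\tfrac12,\quad Y(0)=0,\quad Y(1)=G^{-1}(X),\quad \hat\tau=0,\quad \hat\mu_1=F^{-1},\quad \hat\mu_0=G^{-1}-F^{-1}.$$
Then $\tilde Y_\varphi=F^{-1}(X)$ for either value of $W$, while $\Delta=G^{-1}(X)$. The two scores therefore have laws $F$ and $G$.

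**(ii)** In the DR formula of Table 1, we may replace $Y$ by $Y(1)$ in the first term and by $Y(0)$ in the second. Given $(X,Y(0),Y(1))$, the weights $W/\pi$ and $(1-W)/(1-\pi)$ both have mean one. Hence
$$\mathbb E[\tilde Y_\varphi\mid X,Y(0),Y(1)]=\Delta.$$
If $u$ is non-decreasing and convex, then $y\mapsto u(|\hat\tau(X)-y|)$ is convex. Applying Jensen's inequality conditionally and averaging gives $\mathbb E\,u(V_\varphi)\ge\mathbb E\,u(V^*)$. No integrability is needed, because the conditional law has at most two atoms and both integrands are at least $u(0)$. IPW is a special case of DR. ∎

### A.4. Proof of Proposition 3

We keep the notation of A.2. The count $N$ is a symmetric function of $U_0,\dots,U_{n_c}$, so $R$ remains uniform given $N$. Therefore
$$\mathbb P(K\le k)\ge\mathbb P(R\le k,\ N\le k)=\frac kr\,\mathbb P(N\le k),$$
which is (5).

For sharpness, fix $p\in(0,1)$ and $0<\delta<1-p$, and take
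$$V^*=\max\{U_0,p\},\qquad V_i=U_i+\delta^{-1}\mathbf 1\{U_i>1-\delta\}.$$
By Theorem 2(i), these laws arise from a meta-learner. We have $F=G$ on $(-\infty,0]$, $F>G$ on $(0,p)$, and $F\le G$ on $[p,\infty)$. So there is at most one sign change, and $F(v^*)=F(p)=p$.

Let $u$ be non-decreasing and convex, with right derivative $c\ge0$ at $p$. Raising $U_0$ to $\max\{U_0,p\}$ increases $u$ by at most $c$. The jump in $V_1$ has probability $\delta$ and increases $u$ by at least $c/\delta$. Thus
$$\mathbb E\,u(V^*)\le\mathbb E\,u(U_0)+c\le\mathbb E\,u(V_1),$$
and the hypotheses of Theorem 1(ii) hold.

Outside an event of probability at most $n_c\delta$, we have $V_i=U_i$ for all $i\ge1$, and then $K=\max\{R,N\}$ almost surely. The coverage therefore exceeds the right side of (5) by at most $n_c\delta$. Letting $\delta\downarrow0$ completes the proof. ∎

## Appendix B: Literature Review

Three lines of work bear on this paper.

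**(1) Conformal meta-learners.** The closest work is [1], which contains the only earlier proof of the corrected theorem that we know of. From it we take the threshold (2), the use of Hoeffding's inequality for the slack, and the use of $(v-t)_+$ to determine the sign of $F-G$ in the tail. Our proof of Theorem 2(ii) is the convexity argument of [1], written as a conditional expectation. Tao, Zhou and Yang [6] discuss the version of the theorem that preceded the errata, and prove impossibility results for distribution-free inference on ITEs.

**(2) CP with mismatched scores.** Uniformity of ranks is the basic principle of CP [2]. Validity under first-order dominance, which is case (i), also appears for noisy labels in Einbinder et al. [8, Theorem 1]. Binomial tails govern coverage conditional on the calibration set [9]. Ramos, Graziadei and Cabezas [10] also pass to the uniform scale. For continuous calibration scores, they express the realized coverage as the image of a beta variable under $G\circ F^{-1}$ and bound the coverage gap by a Wasserstein distance. We are not aware of an earlier statement of (4) or (5).

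**(3) Stochastic orders.** Coupling through quantile functions is the classical way to compare distributions [11, Section 1.A]. The connection between convex orders and sign changes goes back at least to Karlin and Novikoff [12]; see [13] for the case of finitely many crossings. The fact that $F\le G$ after the last crossing belongs to this classical theory, and A.2 proves the form of it that we need.
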